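# Bayes estimates that are consistent for every stationary binary process

Claude

*Autonomous unpublished manuscript*

Let $X$ be a stationary sequence of 0s and 1s with unknown law, and let $f=P\{X_0=1\mid X_{-1},X_{-2},\ldots\}$. The problem is to estimate $f$ from the last $n$ bits. The prior gives weight $w_k$ to Markov chains of order $k$, with uniformly distributed transition probabilities. We show that the Bayes estimate converges to $f$ almost surely, for every stationary process, under two conditions: $w_k\le\exp\{-2^{k-o(k)}\}$, and the number of orders with positive weight between $m$ and $2^m$ stays bounded. Thus Cover's prediction problem has a Bayesian solution. The first condition is necessary. So is the second, if $\log(1/w_k)$ increases at least geometrically. With the customary weights, the estimate fails for all but a meagre set of processes. The second condition also decides whether the ordinary frequency estimate is consistent.

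Keywords: Bayes estimates; consistency; hierarchical priors; stationary processes; universal prediction; Baire category

## 1. Introduction

Diaconis and Freedman (1993; 1998) study the regression of a response on an infinite string of binary covariates. Their prior is a mixture of 'theories'. Theory $k$ holds that only the first $k$ covariates matter, and it has prior weight $w_k$. With independent subjects in a balanced design, the choice of weights makes little difference. For normal responses and normal priors, any summable weights give consistency, as long as infinitely many are positive. For binary responses, the weights matter at just one regression function.

This paper gives up both the independence and the design. The response is the next bit of a time series, and the covariates are the earlier bits. Theory $k$ then says that the series is a Markov chain of order $k$. Only stationarity is assumed about the truth. The question is whether a Bayesian can learn the regression whatever the process may be. The answer is yes, but the weights must be chosen in an unexpected way.

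### 1.1. Regression on the past

Let $\ldots,X_{-1},X_0,X_1,\ldots$ be a stationary binary process with law $P$, and put

$$f=P\{X_0=1\mid X_{-1},X_{-2},\ldots\}.\tag{1.1}$$

An estimate based on $X_{-n},\ldots,X_{-1}$ is *consistent* for $P$ if it converges to $f$ almost surely as $n\to\infty$. It is *universally consistent* if this holds for every stationary $P$. Cover (1975) asked whether such an estimate exists, and Ornstein (1978) constructed one.

Call a set $S$ of integers *sparse* if

$$\sup_m\,\#\{k\in S: m\le k\le 2^m\}<\infty.\tag{1.2}$$

Here is a special case of the results in Section 2.

**Theorem 1.1.** *Let $S$ be an infinite set of orders, and let $\beta>1$. Put $w_k=\exp(-\beta^k)$ for $k\in S$, and $w_k=0$ otherwise. The Bayes estimate is universally consistent if and only if $\beta\ge2$ and $S$ is sparse.*

For instance, the weights $\exp(-2^k)$ succeed on the orders $2,4,16,65536,\ldots$, where each is 2 raised to the one before. The same weights fail on the set of all orders, on the even orders, and on the powers of 2.

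There is a parallel result with no prior in it. Look up the earlier occurrences of the last $k(n)$ bits, and report the fraction that were followed by a 1. This rule is not universally consistent with $k(n)=\lfloor\frac12\log_2n\rfloor$, or with $k(n)=\lfloor\log_2\log_2n\rfloor$. It becomes universally consistent when $k(n)$ is rounded down to one of $2,4,16,65536,\ldots$.

### 1.2. Why sparseness?

Let $f_k$ be the true probability that $X_0=1$, given the last $k$ bits. Suppose the frequencies computed under theory $k$ are often far from $f_k$, although they rest on many observations. Then the past says something about $X_0$ that the last $k$ bits do not. It turns out that another $4^k$ bits are enough to reveal this information. So the chance that theory $k$ ever makes such an error can be charged to $E(f_{k+4^k}-f_k)^2$.

Now $f_k$ is a bounded martingale. If $S$ is sparse, the intervals $[k,k+4^k)$ have bounded overlap, and the charges have a finite sum. If $S$ is not sparse, one small increment of the martingale can pay for errors by many theories. The counterexample makes these errors fall on different parts of the sample space, so that their probabilities add up.

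The condition $\beta\ge2$ has a different source. A theory that is too cheap can win the posterior before the current string of $k$ bits has appeared in the data. It then predicts $\frac12$.

### 1.3. Literature review on universal prediction

Algoet (1992) extended Ornstein's theorem to general state spaces, and Morvai *et al.* (1996) found a much simpler scheme based on recurrence times. These estimates are not derived from a prior. Morvai *et al.* (1997) use the data more efficiently, and obtain convergence in mean. If the data grow into the future, no rule has a prediction error that tends to 0 almost surely for all ergodic processes (Bailey 1976; Ryabko 1988). For a survey, see Morvai and Weiss (2021).

The mixture of Markov chains of all orders is due to Ryabko (1984; 1988). It is a universal code, and its predictions are consistent in the Cesàro sense. Theorem 2.2 shows that it does not solve Cover's problem. We know of no earlier prior on stationary laws that does, and no earlier criterion like (1.2) for the frequency estimate.

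### 1.4. Literature review on consistency of Bayes estimates

Freedman (1965) used Baire category to show that inconsistency is typical, and his method is followed here. Coram and Lalley (2006) carry the binary results of Diaconis and Freedman over to random partitions. Csiszár and Shields (2000) show that the Bayes estimate of Markov order can fail for coin tossing. Shalizi (2009) gives sufficient conditions for a posterior to concentrate when the data are dependent, with distance measured by relative entropy rate. That is an average over time, and does not control the prediction at a given time.

Several devices below have precedents. Telescoping over a tower of scales resembles the entropy decrement argument of Tao (2016). The nested blocks in Sections 6 and 7 are in the tradition of cutting and stacking (Shields 1996). For independent data, Olshen (2007) relates failures of pointwise consistency to the differentiation of integrals, where small exceptional sets accumulate in a similar way.

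## 2. The formal set-up

Let $X_t$ be the coordinates on $\{0,1\}^{\mathbb Z}$, and let $T$ be the shift, so $X_t\circ T=X_{t+1}$. The *$k$-context* of time $t$ is the word $\xi_k(t)=X_{t-k}\cdots X_{t-1}$. The data at stage $n$ are $X_{-n},\ldots,X_{-1}$.

Theory $k$ has a parameter $\theta_s$ for each word $s$ of length $k$, namely the chance that $s$ is followed by a 1. Under the prior $\pi_k$, these parameters are independent and uniform on $[0,1]$. As is customary, the earliest $k$ bits of the data are treated as fair coin tosses. The weights satisfy $w_k\ge0$ and $\sum_kw_k<\infty$, and

$$S=\{k:w_k>0\}\text{ is infinite.}$$

For $k\in S$, call $\lambda_k=\log(1/w_k)$ the *price* of theory $k$.

For $k\le n$, let $I_{kn}=\{-n+k,\ldots,-1\}$. Let $N_{sa}$ count the $t\in I_{kn}$ with $\xi_k(t)=s$ and $X_t=a$, and let $N_s=N_{s0}+N_{s1}$. The predictive probability of the data under theory $k$ is

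$$\rho_{kn}=2^{-k}\prod_s\frac{N_{s0}!\,N_{s1}!}{(N_s+1)!}.\tag{2.1}$$

For the current context $s=\xi_k(0)$, write

$$N_{kn}=N_s,\qquad \bar X_{kn}=\frac{N_{s1}}{N_s},\qquad \hat f_{kn}=\frac{N_{s1}+1}{N_s+2},\tag{2.2}$$

with $0/0=\frac12$. The count $N_{kn}$ is non-increasing in $k$, and

$$|\hat f_{kn}-\bar X_{kn}|\le1/(N_{kn}+2).\tag{2.3}$$

For $k>n$, we have $\rho_{kn}=2^{-n}$ and $\hat f_{kn}=\frac12$. The *Bayes estimate* is

$$\hat f_n=\sum_k\tilde w_{kn}\hat f_{kn},\qquad\text{where}\quad\tilde w_{kn}=w_k\rho_{kn}\Big/\sum_jw_j\rho_{jn}.\tag{2.4}$$

The first condition on the prices is

$$\liminf_{k\in S}\lambda_k^{1/k}\ge2.\tag{2.5}$$

**Theorem 2.1.** *If (2.5) holds and $S$ is sparse, the Bayes estimate is universally consistent. This remains true if each chain in the prior starts from its stationary distribution.*

In the second version, the prior averages to a single stationary law $P_\pi$. Its conditional probabilities $P_\pi\{X_0=1\mid X_{-n},\ldots,X_{-1}\}$ converge to (1.1), $P$-almost surely, for every stationary $P$.

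Let $\mathcal M$ be the set of stationary laws, with the weak topology. For $0\le c<\log2$, let $\mathcal M_c$ consist of those with entropy rate at least $c$; so $\mathcal M_0=\mathcal M$. A property holds for *quasi all* $P$ if it holds on a dense $G_\delta$. By Lemma 3.3 below, quasi all $P\in\mathcal M_c$ are ergodic and have $P\{f\ne\frac12\}>0$. Quasi all $P\in\mathcal M$ have $f=X_0$ almost surely.

**Theorem 2.2.** *Suppose $\liminf_{k\in S}\lambda_k^{1/k}\le e^c$, where $0\le c<\log2$. For quasi all $P\in\mathcal M_c$, the sequence $\hat f_n$ almost surely has $\frac12$ as a limit point. In particular, (2.5) is necessary for universal consistency.*

The next result needs a growth condition, with $\beta>1$:

$$\lambda_k\ge\beta^{k-j}\lambda_j\quad\text{for all sufficiently large }j<k\text{ in }S.\tag{2.6}$$

**Theorem 2.3.** *Suppose (2.6) holds and $S$ is not sparse. For quasi all $P\in\mathcal M$,*

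$$P\{|\hat f_n-f|>\tfrac13\text{ infinitely often}\}\ge\tfrac13.$$

**Corollary 2.1.**

(a) *Under (2.6), the Bayes estimate is universally consistent if and only if (2.5) holds and $S$ is sparse.*

(b) *Suppose all $w_k$ are positive, and $\lambda_{k+1}/\lambda_k$ has a limit in $[1,\infty]$. Then the Bayes estimate is inconsistent for quasi all stationary $P$.*

Claim (a) combines the three theorems, and contains Theorem 1.1. For (b), use Theorem 2.2 with $c=0$ if the limit is 1, and Theorem 2.3 otherwise. This covers $w_k=(k+1)^{-2}$, $2^{-k}$, $1/k!$ and $\exp(-C2^k)$.

**Theorem 2.4.** *Suppose (2.6) holds with $\beta>2$. Let $k(n)$ be the largest $k\in S$ with $\lambda_k\le n$. The frequency estimate $\bar X_{k(n),n}$ is universally consistent if and only if $S$ is sparse. If $S$ is not sparse, it is inconsistent for quasi all stationary $P$.*

Theorem 2.1 is proved in Sections 4 and 5, Theorem 2.2 in Section 6, and the other two theorems in Section 7. Section 8 shows that (2.6) cannot simply be dropped from Theorem 2.3. We do not have a necessary and sufficient condition for completely arbitrary weights.

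## 3. Proofs: the preliminaries

Let $f_k=P\{X_0=1\mid\xi_k(0)\}$. This is a martingale, and it converges to $f_\infty=f$. Let $H_k$ be the conditional entropy of $X_0$ given $\xi_k(0)$, in natural logarithms. Then $H_k$ decreases to the entropy rate $h=H_\infty$. By Pinsker's inequality,

$$H_j-H_k\ge2E(f_k-f_j)^2\quad\text{for }j\le k\le\infty.\tag{3.1}$$

We use the ergodic theorem, the ergodic decomposition, and the Shannon–McMillan–Breiman theorem (Shields 1996). The last says that, for ergodic $P$, the probability of the word $\xi_k(0)$ is $e^{-hk+o(k)}$ almost surely.

For a finite set $I$ of times, define

$$\ell_k(I)=-\log\max_\theta\prod_{t\in I}\theta_{\xi_k(t)}^{X_t}(1-\theta_{\xi_k(t)})^{1-X_t}.$$

This increases with $I$, decreases with $k$, and is at most $|I|\log2$.

**Lemma 3.1.** *For $k\le n$,*

$$2^{-k}e^{-\ell_k(I_{kn})}\prod_s(N_s+1)^{-1}\le\rho_{kn}\le e^{-\ell_k(I_{kn})}.\tag{3.2}$$

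*Consequently,*

$$\rho_{kn}\ge4^{-n}\quad\text{and}\quad\rho_{kn}\ge2^{-n}(n+1)^{-2^k}.\tag{3.3}$$

*If $P$ is ergodic and $k$ is fixed, then $n^{-1}\log\rho_{kn}\to-H_k$ almost surely.*

**Proof.** The integral of $\theta^a(1-\theta)^b$ over $[0,1]$ is $1/\{(a+b+1)\binom{a+b}a\}$. The maximum of the integrand is at most $1/\binom{a+b}a$. So the integral lies between the maximum and $1/(a+b+1)$ times the maximum. This proves (3.2). For (3.3), bound $N_s+1$ by $2^{N_s}$ or by $n+1$. The last claim follows from (3.2) and the ergodic theorem. □

**Remark.** Apart from the stationary version of Theorem 2.1, the proofs use the uniform prior only through (2.3), (3.2), and the value $\frac12$ at unseen contexts. These also hold for the Beta$(\frac12,\frac12)$ prior in Ryabko's mixture. Indeed, that prior gives an integral of at least $1/(2\sqrt{a+b})$ times the maximum when $a+b\ge1$ (Willems *et al.* 1995).

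Hopf's maximal ergodic theorem reads as follows (Walters 1982). If $U$ preserves $P$ and $\psi$ is integrable, then

$$\int_E\psi\,dP\ge0,\quad\text{where }E=\Big\{\sum_{i=0}^m\psi\circ U^i>0\text{ for some }m\ge0\Big\}.\tag{3.4}$$

Let $J_{kn}$ be the set of $t\in I_{kn}\cup\{0\}$ with $\xi_k(t)=\xi_k(0)$. It has $N_{kn}+1$ elements.

**Lemma 3.2.** *Fix $k$ and $\delta>0$.*

(a) *For each word $s$,*

$$P\{\xi_k(0)=s,\text{ and }N_{kn}+1<\delta(n-k+1)\text{ for some }n\ge k\}\le\delta.$$

(b) *For integrable $\phi\ge0$,*

$$P\Big\{\sum_{t\in J_{kn}}\phi\circ T^t>\delta(N_{kn}+1)\text{ for some }n\ge k\Big\}\le E\phi/\delta.$$

**Proof.** Let $A=\{\xi_k(0)=s\}$, and take $U=T^{-1}$ in (3.4). With $\psi=\delta-1_A$, we get $P(A\cap E)\le\delta$, which is (a). With $\psi=1_A(\phi-\delta)$, we get $\delta P(A\cap E)\le\int_A\phi\,dP$. Sum over $s$ to obtain (b). □

**Corollary 3.1.** *Let $P$ be ergodic and let $a>h$. Almost surely, for all sufficiently large $k$ and all $n\ge k$,*

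$$N_{kn}+1\ge(n-k+1)e^{-ak}.$$

**Proof.** Choose $a'$ with $h<a'<a$. At most $e^{a'k}$ words have probability $e^{-a'k}$ or more, and $\xi_k(0)$ is eventually one of them. Sum Lemma 3.2(a) over these words, with $\delta=e^{-ak}$, and apply the Borel–Cantelli lemma. □

A *positive chain* is a stationary Markov chain of finite order whose transition probabilities lie in $(0,1)$. A *periodic law* is the law of a periodic sequence with a uniformly chosen origin.

**Lemma 3.3.**

(a) *$\mathcal M_c$ is compact, and the positive chains with entropy greater than $c$ are dense in it. Quasi all $P\in\mathcal M_c$ are ergodic and have $P\{f\neq\frac12\}>0$.*

(b) *The periodic laws are dense in $\mathcal M$. Quasi all $P\in\mathcal M$ have $f=X_0$ almost surely.*

**Proof.** The entropy $h=\inf_kH_k$ is upper semicontinuous, so $\mathcal M_c$ is compact. Given $P\in\mathcal M_c$, mix in a small multiple of fair coin tossing. The mixture charges every word, and its entropy exceeds $c$ because $h$ is affine. The chain of order $r$ with the same marginals of length $r+1$ is positive. Its entropy is no smaller, and it converges to the mixture as $r\to\infty$.

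The ergodic laws are the extreme points of $\mathcal M$, so they form a $G_\delta$. They include the positive chains. Only fair coin tossing has $f=\frac12$ almost surely, and it is not an isolated point. This proves (a).

The density of periodic laws is due to Parthasarathy (1961). Hence each open set $\{h<\varepsilon\}$ is dense. If $h=0$, then $f=X_0$ almost surely. □

## 4. Estimating the frequencies $\bar X_{kn}$

The next result is the main step towards consistency. It is uniform in the sample size, and does not involve the prior.

**Proposition 4.1.** *Let $P$ be ergodic and let $S$ be sparse. Almost surely, as $k\to\infty$ in $S$,*

$$\sup\{|\bar X_{kn}-f|:n\ge k\text{ and }N_{kn}\ge k^4\}\to0.$$

Two lemmas are needed. For $k\ge1$, write $K=4^k$ and

$$\Delta_k=\max_{k\le j\le k+K}|f_j-f_k|.$$

**Lemma 4.1.** *If $S$ is sparse, then $\sum_{k\in S}E\Delta_k^2<\infty$.*

**Proof.** By Doob's inequality,

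$$E\Delta_k^2\le4\sum_{k\le j<k+K}E(f_{j+1}-f_j)^2.$$

Fix $j$, and consider the $k\ge3$ in $S$ with $k\le j<k+4^k$. If $m$ is the least of them, they all lie in $[m,5^m]$. That interval is covered by $[m,2^m]$ and $[2^m,2^{2^m}]$. So their number is bounded, uniformly in $j$. Finally, $\sum_jE(f_{j+1}-f_j)^2\le1$. □

**Lemma 4.2.** *Fix $\delta>0$ and $k\ge1$. There is a random variable $\Gamma_k\ge0$, with $E\Gamma_k\le k/\delta$, such that for all words $s$ of length $k$ and all $1\le m\le K$,*

$$\Big|\sum_{t=-m}^{-1}1\{\xi_k(t)=s\}(X_t-f_k\circ T^t)\Big|\le\sum_{t=-m}^{-1}1\{\xi_k(t)=s\}(\delta+\Delta_k\circ T^t)+\Gamma_k.$$

**Proof.** Fix $s$ and $m$. For $-m\le t\le-1$, let

$$p_t=P\{X_t=1\mid X_{-m-k},\ldots,X_{t-1}\}=f_{t+m+k}\circ T^t.$$

Then $|p_t-f_k\circ T^t|\le\Delta_k\circ T^t$. Put

$$Z_{sm}=\sum_{t=-m}^{-1}1\{\xi_k(t)=s\}(X_t-p_t),\qquad V_{sm}=\sum_{t=-m}^{-1}1\{\xi_k(t)=s\}.$$

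Each indicator is a function of the conditioning variables in $p_t$. Hoeffding's lemma, applied one term at a time, gives

$$E\exp\{\pm8\delta Z_{sm}-8\delta^2V_{sm}\}\le1.$$

Let $\Gamma_k=\max_{s,m}(|Z_{sm}|-\delta V_{sm})^+$. The asserted inequality holds with this choice. There are $8^k$ pairs $(s,m)$, so $E\exp(8\delta\Gamma_k)\le3\cdot8^k$. Jensen's inequality gives $E\Gamma_k\le k/\delta$. □

**Proof of Proposition 4.1.** Fix $\delta>0$, and abbreviate $N=N_{kn}$. Starting from the right, cut $I_{kn}$ into $b=\lceil(n-k)/K\rceil$ intervals of length $K$; the last may be shorter. Apply a shifted copy of Lemma 4.2 to each interval, with $s=\xi_k(0)$. Since $f_k\circ T^t=f_k$ for $t\in J_{kn}$,

$$N|\bar X_{kn}-f_k|\le\delta N+\sum_{t\in J_{kn}}\Delta_k\circ T^t+\sum_{i=0}^{b-1}\Gamma_k\circ T^{-iK}.\tag{4.1}$$

Use Lemma 3.2(b) with $\phi=\Delta_k^2$ and threshold $\delta^2$, followed by the Cauchy–Schwarz inequality. Outside an event of probability $E\Delta_k^2/\delta^2$, the first sum in (4.1) is at most $\delta(N+1)$ for all $n$.

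Next use (3.4) with $U=T^{-K}$ and $\psi=\Gamma_k-k^3$. Outside an event of probability $1/(\delta k^2)$, the second sum is at most $k^3b$ for all $n$.

By Lemma 4.1, the exceptional probabilities are summable over $k\in S$. So both bounds hold almost surely for all large $k\in S$. Corollary 3.1, with $a=\log3$, shows that eventually

$$b\le1+(3/4)^k(N+1)\quad\text{for all }n\ge k.$$

Therefore, for all large $k\in S$ and all $n$ with $N\ge k^4$,

$$|\bar X_{kn}-f_k|\le3\delta+1/k+2k^3(3/4)^k.$$

Now $\delta$ is arbitrary, and $f_k\to f$ almost surely. □

## 5. Estimating the theory weights $\tilde w_{kn}$

It is enough to prove consistency for ergodic $P$. Indeed, consistency says that $\lim\hat f_n$ exists almost surely, and that its integral over each event $A$ in the past is $P(A\cap\{X_0=1\})$. Both properties are preserved by mixtures. So $P$ is ergodic in this section.

**Lemma 5.1.** *For each fixed $k$, $\tilde w_{kn}|\hat f_{kn}-f|\to0$ almost surely.*

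**Proof.** If $H_k=h$, then $f_k=f$ by (3.1), and $\hat f_{kn}\to f_k$ by the ergodic theorem. If $H_k>h$, there is a $j\in S$ with $H_j<H_k$. Then $\rho_{kn}/\rho_{jn}\to0$ by Lemma 3.1, so $\tilde w_{kn}\to0$. □

**Lemma 5.2.** *Assume (2.5). There are $\alpha>0$ and integers $\kappa_n=O(\log n)$ such that, almost surely,*

(a) *$N_{kn}\ge n^\alpha$ for all $k\le\kappa_n$, once $n$ is large;*

(b) $\sum_{k>\kappa_n}\tilde w_{kn}\to0$.

**Proof.** If $h<\log2$, choose $\gamma$ with $h<\gamma<\log2$. If $h=\log2$, let $\gamma=1$. Put $\kappa_n=\lfloor\gamma^{-1}\log n\rfloor$. Apply Corollary 3.1 at $k=\kappa_n$, with $h<a<\gamma$. This gives (a), because $N_{kn}$ is monotone in $k$.

By (2.5), for any $\gamma'<\log2$ and all large $n$,

$$\sum_{k>\kappa_n}w_k\le\exp(-n^{\gamma'/\gamma}).\tag{5.1}$$

Fix $j\in S$. If $h<\log2$, take $\gamma'>\gamma$. Then (b) follows from (5.1), since $\rho_{kn}\le1$ and $\rho_{jn}\ge4^{-n}$.

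If $h=\log2$, then $P$ is fair coin tossing, so $E(2^n\rho_{kn})=1$ for every $k$. Take $\gamma'=\frac12$. By Markov's inequality and the Borel–Cantelli lemma, eventually

$$\sum_{k>\kappa_n}w_k\rho_{kn}\le n^22^{-n}e^{-\sqrt n}.$$

Compare this with the second bound on $\rho_{jn}$ in (3.3). □

**Proof of Theorem 2.1.** Fix $\delta>0$. Combine Proposition 4.1, Lemma 5.2(a) and (2.3). Almost surely, there is a finite $k_0$ such that for all large $n$,

$$|\hat f_{kn}-f|<\delta\quad\text{for all }k\in S\text{ with }k_0\le k\le\kappa_n.\tag{5.2}$$

Lemma 5.1 handles the theories below $k_0$, and Lemma 5.2(b) handles those above $\kappa_n$. Hence $\limsup|\hat f_n-f|\le\delta$.

Now let the chains start from their stationary distributions. For $k\le n$, write $\tilde\pi_{kn}$ for the posterior of $\theta$ under the original convention. It makes the $\theta_s$ independent. By the proof of Lemma 3.1 and Pinsker's inequality, the density of $\theta_s$ is at most

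$$(N_s+1)\exp\{-2N_s(\theta_s-N_{s1}/N_s)^2\}.\tag{5.3}$$

Let $\iota(\theta)$ be the stationary probability of the earliest $k$ bits of the data, and let $z_{kn}=\int\iota\,d\tilde\pi_{kn}$. The new predictive probability is $2^kz_{kn}\rho_{kn}$. The new posterior has density $\iota/z_{kn}$ relative to $\tilde\pi_{kn}$.

Let $\tau=\min_s\min(\theta_s,1-\theta_s)$, so that $\tau^k\le\iota\le1$. By (5.3), $\tilde\pi_{kn}\{\tau<u\}\le2u(n+2^k)$. Therefore

$$\tfrac12\{4(n+2^k)\}^{-k}\le z_{kn}\le1.$$

For fixed $k$, the predictive probability has changed by a factor that is at most polynomial in $n$. For every $k$, it is still a probability distribution on words of length $n$. Thus the bounds on posterior weights in Lemmas 5.1 and 5.2 remain valid.

For $k\le\kappa_n$, we have $1/z_{kn}\le\exp O(\log^2n)$ and $N_{kn}\ge n^\alpha$. By (5.3), the new posterior probability that $|\theta_{\xi_k(0)}-\bar X_{kn}|>\varepsilon$ is at most

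$$\exp\{O(\log^2n)-2\varepsilon^2n^\alpha\}.$$

So the new posterior mean differs from $\bar X_{kn}$ by $o(1)$, uniformly in $k\le\kappa_n$. This replaces (2.3), and the rest of the argument is the same. □

## 6. Low prices

This section proves Theorem 2.2. For a positive integer $M$, let

$$E_M=\{|\hat f_n-\tfrac12|<1/M\text{ for some }n\ge M\}.$$

This event is open, so $\{P:P(E_M)>1-1/M\}$ is open. By Baire's theorem, it suffices to show that this set is dense in $\mathcal M_c$.

The idea is to insert a little 'bait' into the data, which only theories of order $k$ or more can predict. The bait draws the posterior to those theories. They are then shown contexts they have never seen. This can be done for only a small fraction of the time at any one sample size, so it is repeated at many sample sizes.

**The constants.** By Lemma 3.3, it is enough to approximate a positive chain $Q$ with entropy $h>c$. Let $r$ be any integer exceeding its order. Write $\|\cdot\|_r$ for the variation distance between laws of $r$ consecutive bits. Let $\eta$ be the reciprocal of a large integer, with $\eta<1/(3M)$ and $(1-\eta)(h-\eta)>c$. We will find $P\in\mathcal M_c$ with

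$$\|P-Q\|_r<3\eta\quad\text{and}\quad P(E_M)>1-3\eta.\tag{6.1}$$

Choose an integer $q$ with $(\log2)/q<h-\eta$ and $Q\{X_0=1\}>2/q$. Put $\gamma=\eta/(10q)$, and choose $L$ with $(1-\gamma)^L<\eta$.

Entropy is a non-constant analytic function of the transition probabilities of a positive chain of order $r$. So there are such chains $Q_0,\ldots,Q_L$, with $\|Q_l-Q\|_r<\eta$ and $Q_l\{X_0=1\}>2/q$, whose entropies $h_l$ are distinct and exceed $h-\eta$. Put them in increasing order, and choose numbers $a_l$ with

$$h-\eta<a_0<h_0<a_1<h_1<\cdots<a_L<h_L.$$

All these quantities are now fixed. Let $k\to\infty$ in $S$, along a sequence with $\lambda_k\le e^{(h-\eta)k}$.

**The process.** Consider the $2^{\lfloor k/q\rfloor}$ words of length $k$ that vanish outside the places $q,2q,\ldots$. Call those places *free*. Write each word $k$ times in a row, and concatenate the results. This is the *bait* $B$. Its length is $o(e^{(h-\eta)k})$.

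Choose integers $n_l=e^{a_lk+o(k)}$ such that $\eta n_0$ is a multiple of $|B|$, and $\gamma n_l$ is a multiple of $n_{l-1}$ for $l\ge1$. A block of level 0 is a sample of length $(1-\eta)n_0$ from $Q_0$, followed by copies of $B$ of total length $\eta n_0$. A block of level $l\ge1$ has three independent parts, in this order:

- the *head*, made of independent blocks of level $l-1$, of total length $(1-\gamma)n_l$;
- the *fresh stretch*, a sample of length $(1-\eta)\gamma n_l$ from $Q_l$;
- copies of $B$, of total length $\eta\gamma n_l$.

In every block, bait fills the fraction $\eta$ of the places. Let $P$ be the law of a two-sided sequence of independent blocks of level $L$, with a uniformly chosen origin. Its entropy is at least $(1-\eta)h_0>c$, and $\|P-Q\|_r\le2\eta+o(1)$.

With probability at least $1-2\eta-o(1)$, the times $-2k,\ldots,0$ lie in a single fresh stretch, of some level $l\ge1$. Condition on such a position of the origin. Let $n$ be the distance back to the start of that block of level $l$, so $(1-\gamma)n_l\le n\le n_l$. The next three lemmas hold uniformly in the position.

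**Lemma 6.1.** *$N_{kn}=0$ with probability tending to 1.*

**Proof.** Given the bits before time $-k$, the law of $\xi_k(0)$ is at most a constant times its law under $Q_l$. This is because $Q_l$ is a positive chain. Those bits determine the contexts $\xi_k(t)$ for $t\le-k$, and the data contain at most $n_l$ of them. Since $a_l<h_l$, the Shannon–McMillan–Breiman theorem shows that every set of $n_l$ words has $Q_l$-probability $o(1)$.

If $\xi_k(t)=\xi_k(0)$ with $-k<t<0$, then each of the last $k$ bits equals a specified earlier bit. This has probability at most $(1-\tau)^k$, where $\tau>0$ is the least transition probability of $Q_l$. There are fewer than $k$ such $t$. □

**Lemma 6.2.** *For theory $k$, $\sum_s\log(N_s+1)\le\gamma n_l+o_p(n_l)$.*

**Proof.** Choose $a$ with $h_{l-1}<a<a_l$. Let $\mathcal T$ consist of the words of length $k$ that occur in $B$, or have $Q_j$-probability at least $e^{-ak}$ for some $j<l$. Then $|\mathcal T|\log(n+1)=o(n_l)$, and this bounds the sum over $s\in\mathcal T$.

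The sum over $s\notin\mathcal T$ is at most the number of times whose context lies outside $\mathcal T$. At most $\gamma n_l$ of these are in the fresh stretch. In the head, such a context either straddles a junction between pieces or is atypical for the chain that produced it. The expected number of those times is $o(n_l)$. □

**Lemma 6.3.** *With $I=I_{kn}$, we have $\ell_{k-1}(I)-\ell_k(I)\ge6\gamma n_l-o_p(n_l)$.*

**Proof.** Let $I'$ consist of the $t\in I$ for which $\xi_{k-1}(t)$ has at most $k/q$ ones. Membership in $I'$ depends only on the $(k-1)$-context. So both $\ell_{k-1}$ and $\ell_k$ are additive over $I'$ and $I\setminus I'$, and

$$\ell_{k-1}(I)-\ell_k(I)\ge\ell_{k-1}(I')-\ell_k(I').$$

Let $I''$ consist of the bait times in $I$, leaving out the first of the $k$ copies of each word. Then $I''\subset I'$. Also $|I'\setminus I''|=o_p(n_l)$, by the law of large numbers for the $Q_j$; junctions and first copies contribute only $O(n_l/k)$.

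On $I''$, we have $X_t=X_{t-k}$. Use the chain of order $k$ that follows this rule with probability $1-\varepsilon$, and let $\varepsilon$ be small. This shows that $\ell_k(I')=o_p(n_l)$.

The times in $I''$ at free places can be paired off, by changing the word at that one place. Paired times have the same $(k-1)$-context and opposite bits. There are $(1+o(1))\eta(1-\gamma)n_l/q$ such times. So, for large $k$,

$$\ell_{k-1}(I')\ge(1+o(1))\,10\gamma(1-\gamma)n_l\log2\ge6\gamma n_l.\qquad\square$$

**Proof of Theorem 2.2.** For $j<k$, (3.2) gives $\rho_{jn}\le\exp\{-\ell_{k-1}(I)\}$. Use the lower bound in (3.2) for $\rho_{kn}$, together with Lemmas 6.2 and 6.3. Since $\lambda_k=o(n_l)$,

$$\sum_{j<k}\tilde w_{jn}\le\exp\{-5\gamma n_l+o_p(n_l)\}.$$

If $N_{kn}=0$, every theory $j\ge k$ predicts exactly $\frac12$. By Lemma 6.1, then, $\hat f_n\to\frac12$ in conditional probability. So (6.1) holds for large $k$. □

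## 7. Crowded orders

This section proves Theorems 2.3 and 2.4. Now let

$$E_M=\{|\hat f_n-X_0|>\tfrac13\text{ for some }n\ge M\}.$$

These events are open, and they decrease with $M$. By Lemma 3.3(b) and Baire's theorem, Theorem 2.3 follows from the next result.

**Proposition 7.1.** *Suppose (2.6) holds and $S$ is not sparse. Fix $M$. Every neighbourhood of a periodic law contains a $P$ with $P(E_M)>\frac13$.*

We will alter the periodic sequence in a few places, so that it carries a codeword. A window of length $n_l$ will see all the codewords in one coset of a linear code $V_l$. The theories affordable at that sample size can narrow the next letter down to two candidates, but no further. The false candidate changes with $l$, and runs through the whole alphabet.

**Lemma 7.1.** *Let $X$ have a periodic law with period $p$. Suppose $k\le p$ and $n\ge Rp$, where $R\ge4$ is an integer. Then, with absolute constants,*

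$$\log\rho_{kn}=-nH_k+O\Big(\frac{n\log R}R\Big),\qquad|\hat f_{kn}-f_k|+|\bar X_{kn}-f_k|=O(1/R).$$

**Proof.** The set $I_{kn}$ consists of $b\ge R-1$ full periods and part of another. So $\ell_k(I_{kn})$ lies between $bpH_k$ and $(b+1)pH_k$, and equals $nH_k+O(n/R)$. At most $p$ contexts occur. By concavity,

$$\sum_s\log(N_s+1)\le p\log(1+n/p)\le n\log(1+R)/R.$$

The first claim now follows from (3.2). Each $N_{sa}$ lies between $b$ and $b+1$ times its count in one period. This and (2.3) give the second claim. □

**Lemma 7.2.** *Let $U,U'$ be discrete and let $Y,Y'$ be binary. If $P\{(U,Y)\ne(U',Y')\}\le\delta$, then*

$$E\,|E(Y\mid U)-E(Y'\mid U')|\le3\delta.$$

**Proof.** Write $E(Y'\mid U')=g(U')$, with $0\le g\le1$. Then

$$E|E(Y\mid U)-g(U)|=\sum_u\big|E[1\{U=u\}(Y-g(u))]-E[1\{U'=u\}(Y'-g(u))]\big|\le2\delta.$$

Also $E|g(U)-g(U')|\le\delta$. □

**The constants.** Let the given periodic sequence be $\omega$, with least period $d$. Make the following choices, in order.

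First take $q$, a large power of 2. Let $F$ be the least multiple of $d$ with $F\ge q+7$, and let $L=q-1$. We require

$$F>20d,\qquad q^{1/F}\le\beta^{1/2},\qquad(q-1)/(2F)\ge2/5.\tag{7.1}$$

Next take a large integer $R$. Let $D$ be the least integer with $\beta^D\ge4R$, and let $C_1=q^4\beta^{D/2}$. Choose an integer $D'\ge D+4F$ with $\beta^{D'/2}\ge4R^2C_1$.

Finally, choose $k_1<\cdots<k_L$ in $S$, with $k_1$ as large as we please, such that

$$k_l-k_{l-1}\ge D'\text{ for }l\ge2,\qquad k_L\le2^{\sqrt{k_1}}.\tag{7.2}$$

This is possible because $S$ is not sparse. For arbitrarily large $m$, one of the intervals $[m,m^2]$ and $[m^2,2^m]$ contains $LD'$ points of $S$; take every $D'$th point. Put

$$r=\Big\lfloor\frac{k_1}{2F}\Big\rfloor,\quad\Lambda=2^r,\quad u_l=\Big\lfloor\frac{k_l}F\Big\rfloor-1,\quad v_l=\Big\lceil\frac{k_l+D}F\Big\rceil+1,\quad n_l=\lceil R\lambda_{k_l}\rceil.$$

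For large $k_1$, these choices give

$$(r+2)F\le k_1,\qquad1\le u_1<v_1\le u_2<\cdots<v_L\le\Lambda,\qquad k_L+D\le\Lambda F.\tag{7.3}$$

**The codewords.** Let $A$ be a vector space over $\mathbb F_2$ with $q$ elements, called *letters*. Number the letters $1,\ldots,q$ in any way. Let $\sigma_1,\ldots,\sigma_L$ be the non-zero vectors. The *frame* with address bit $e$ and letter $a$ is the following word of length $F$:

$$1\,1\,1\,0\,e\,0\ \underbrace{0\cdots0\,1\,0\cdots0}_{q\text{ places, with the 1 in place }a}\ 0\cdots0.$$

The $q$ marked places form the *data field*.

Let $(e_i)$ be a de Bruijn cycle of length $\Lambda$, so that any $r$ consecutive bits determine their position. A *codeword* is an element $x$ of $A^{\mathbb Z/\Lambda}$. Concatenate the frames $(e_i,x_i)$ for $i=1,\ldots,\Lambda$, and add $\omega$ modulo 2. Call the resulting word $y(x)$. Its length is $\Lambda F$.

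**Lemma 7.3.** *Any $(r+2)F$ consecutive bits of the periodic extension of $y(x)$ determine their position modulo $\Lambda F$, without knowledge of $x$.*

**Proof.** Distinct shifts of $\omega$ differ in at least $F/d>20$ of any $F$ consecutive places. The frames alter at most 10 of those places. So the shift of $\omega$ is determined, and can be subtracted. The pattern 111 then locates the frames, and $r$ address bits give the position. □

Let $(\nabla z)_i=z_i+z_{i-1}$. Put $V_0=\{0\}$, and for $1\le l\le L$ put

$$V_l=\{z\in A^{\mathbb Z/\Lambda}:\nabla^{v_l}z=0,\text{ and }\nabla^{u_l}z\text{ takes its values in }\{0,\sigma_l\}\}.$$

By (7.3), these subspaces increase with $l$.

To describe them, let $\mathcal K_j$ be the space of two-sided binary sequences with $\nabla^jz=0$. Any $j$ consecutive coordinates of such a sequence can be chosen freely, and they determine the rest. Since $\Lambda$ is a power of 2, we have $(\nabla^\Lambda z)_i=z_i+z_{i-\Lambda}$. So for $j\le\Lambda$, every element of $\mathcal K_j$ has period $\Lambda$. In a basis of $A$ that begins with $\sigma_l$,

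$$V_l=\mathcal K_{v_l}\times\mathcal K_{u_l}\times\cdots\times\mathcal K_{u_l}.\tag{7.4}$$

Hence, with $k_0=u_0=0$,

$$|V_l/V_{l-1}|\le q^{v_l-u_{l-1}}\le C_1\beta^{(k_l-k_{l-1})/2}.\tag{7.5}$$

For a coset $C$ of $V_l$, define a stationary law $\mu_C$. Choose $x$ uniformly in $C$, extend $y(x)$ periodically, and choose the origin uniformly. The *current letter* is the letter of the frame containing the origin.

**Lemma 7.4.** *Under $\mu_C$, the conditional probability $f_k$ is the same for all $k$ with $k_l\le k\le k_l+D$. Call it $g_l$. Suppose the origin is at place $i$ of a data field, and the current letter is $a$. If $i<a$ in the numbering, and $i=a+\sigma_l$ in $A$, then $g_l=\frac12$.*

**Proof.** Let $\mathcal G_j$ be generated by the position modulo $\Lambda F$, the letters of the $j$ preceding frames, and the part of the current frame before the origin. By Lemma 7.3 and the definitions of $u_l$ and $v_l$,

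$$\mathcal G_{u_l}\subset\sigma(\xi_k(0))\subset\mathcal G_{v_l-1}\quad\text{for }k_l\le k\le k_l+D.$$

Condition on the position and the $v_l-1$ preceding letters. By (7.4), the first coordinate of the current letter is a fair bit. Its other coordinates are determined by the position and the last $u_l$ letters. So the current letter is uniform on a pair $\{a,a+\sigma_l\}$, and that pair is $\mathcal G_{u_l}$-measurable. It follows that $\mu_C\{X_0=1\mid\mathcal G_{v_l-1}\}$ is $\mathcal G_{u_l}$-measurable, which proves the first claim.

In the second claim, the two candidates are $i$ and $a$. Their frames agree before place $i$ of the data field, and differ at place $i$. □

**The process.** For $x\in V_L$, let $G(\{x\})$ be $y(x)$ written $R$ times. For $l\ge1$, let $C\subset V_L$ be a coset of $V_l$. Let $W(C)$ be the concatenation of the words $G(C')$, as $C'$ runs through the cosets of $V_{l-1}$ in $C$. Its length $p_l$ does not depend on $C$. Let $G(C)$ consist of the least number of copies of $W(C)$ with total length at least $Rn_l$.

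Let $P$ be the periodic law generated by $G(V_L)$. The underlying sequence differs from $\omega$ in at most the fraction $5/F$ of its places. So $P$ lies in the given neighbourhood if $q$ is large, whatever the later choices may be.

**Lemma 7.5.** *If $k_1$ is large, then $n_l\ge Rp_l$ for all $l$.*

**Proof.** By (7.1), $\Lambda\le\beta^{k_1/4}$. So $p_1\le C_1RF\beta^{3k_1/4}$ by (7.5). By (2.6), $n_1$ is at least a positive constant times $\beta^{k_1}$. This settles $l=1$.

For $l\ge2$, write $j=k_l-k_{l-1}\ge D'$. By induction, the words $G(C')$ of level $l-1$ have length at most $2Rn_{l-1}$. Then (7.5) and (2.6) give

$$Rp_l\le2R^2C_1\beta^{j/2}n_{l-1}\le\tfrac12\beta^jn_{l-1}\le n_l.\qquad\square$$

Under $P$, the origin falls in a copy of $y(x)$, where $x$ is uniform on $V_L$. The position within $y(x)$ is uniform and independent of $x$. Let $X''$ be the periodic extension of this copy. Given $C=x+V_l$, the law of $X''$ is $\mu_C$. Evaluate $g_l$ at $X''$, so that it becomes a random variable defined jointly with $X$.

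**Lemma 7.6.** *There is a constant $C_2$, depending only on $\beta$, such that for each large $R$ and each $l$,*

$$E|\hat f_{n_l}-g_l|\le C_2R^{-1/4}+o(1)\quad\text{as }k_1\to\infty.$$

**Proof.** Condition on $C=x+V_l$, and write $n=n_l$. Let $X'$ be the periodic extension of the copy of $W(C)$ that contains the origin. It has a periodic law with period $p_l$. It agrees with $X$ on $[-n,0]$, except with probability at most $1/R$. It agrees with $X''$ on $[-\Lambda F,0]$, again except with probability at most $1/R$. At a cost of $1/R$, we may compute the Bayes estimate from $X'$.

In this proof, $f_k$ and $H_k$ refer to $X'$. By (7.3) and Lemma 7.5, Lemma 7.1 applies to all $k\le k_l+D$. Note that $w_{k_l}\ge e^{-n/R}$.

By (2.6), for large $k_1$,

$$\sum_{k>k_l+D}w_k\le\sum_{j>D}\exp(-\beta^j\lambda_{k_l})\le e^{-3n}.$$

Since $\rho_{k_l,n}\ge4^{-n}$, these theories have total posterior weight $o(1)$.

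Let $k^-$ be the least $k$ with $H_k\le H_{k_l}+R^{-1/2}$. By Lemma 7.1, the theories below $k^-$ have total posterior weight at most

$$\Big(\sum_kw_k\Big)\exp\Big\{-nR^{-1/2}+O\Big(\frac{n\log R}R\Big)\Big\}.$$

This is $o(1)$ once $R$ exceeds an absolute constant.

The remaining theories satisfy $\hat f_{kn}=f_k+O(1/R)$. Therefore

$$|\hat f_n-g_l|\le\max_{k^-\le k\le k_l}|f_k-f_{k_l}|+\sum_{k=k_l}^{k_l+D}|f_k-g_l|+O(1/R)+o(1).$$

By (3.1) and Doob's inequality, the maximum has expectation at most $3R^{-1/4}$. By Lemmas 7.2 and 7.4, each term in the sum has expectation at most $3/R$. Finally, $D=O(\log R)$. □

**Proof of Proposition 7.1.** The current letter $a$ is uniform on $A$. So with probability $(q-1)/(2F)\ge2/5$, the origin lies at a place $i<a$ of a data field. On that event, $i+a=\sigma_l$ for some $l$, and $g_l=\frac12$ by Lemma 7.4.

The number $L$ was fixed before $R$. Take $R$ large, and then $k_1$ large. By Lemma 7.6, we can arrange that $n_1\ge M$ and

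$$P\{|\hat f_{n_l}-g_l|\ge\tfrac16\text{ for some }l\}<\tfrac1{15}.$$

If $|\hat f_{n_l}-\frac12|<\frac16$, then $|\hat f_{n_l}-X_0|>\frac13$. Hence $P(E_M)>\frac25-\frac1{15}=\frac13$. □

**Proof of Theorem 2.4.** Suppose $S$ is sparse. As in Section 5, take $P$ to be ergodic. We have $k(n)\to\infty$ and $k(n)\le\log_\beta n+O(1)$. Apply Corollary 3.1 with $\log2<a<\log\beta$. Eventually $N_{k(n),n}$ exceeds a positive power of $n$, and so exceeds $k(n)^4$. Proposition 4.1 gives consistency.

If $S$ is not sparse, repeat the construction with $n_l=\lceil\lambda_{k_l}\rceil$. Lemma 7.5 holds with the same proof, and $k(n_l)=k_l$ for large $k_1$. Lemmas 7.1, 7.2 and 7.4, with the same coupling of $X$, $X'$ and $X''$, give

$$E|\bar X_{k_l,n_l}-g_l|=O(1/R).$$

This replaces Lemma 7.6, and the category argument is unchanged. □

## 8. An example

Without (2.6), a universally consistent prior can give positive weight to every order. It is enough for the price to stay constant between the points of a sparse set. Let $S_0$ be infinite and sparse, and let $k^+$ be the least element of $S_0$ with $k^+\ge k$. Put

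$$w_k=\exp(-16^{k^+})\quad\text{for all }k\ge0.\tag{8.1}$$

These weights are positive, non-increasing and summable.

**Proposition 8.1.** *With the weights (8.1), the Bayes estimate is universally consistent.*

**Proof.** Let $P$ be ergodic. The theories with $16^{k^+}>3n$ have total prior weight $O(e^{-2n})$. By (3.3), their posterior weight tends to 0.

There are $O(\log n)$ other theories. Let $k$ be one of them, and write $j=k^+$. Then $2^j\le(3n)^{1/4}$. Apply Corollary 3.1, with $a=\log3$, at the order $\lfloor\log_{16}3n\rfloor$. Eventually, $N_{jn}\ge\sqrt n$ for all such $j$.

Bound $\rho_{kn}$ by the maximized likelihood of theory $k$, and discard the factors outside $I_{jn}$. What remains is a likelihood of order $j$, whose parameter at the current context is $\bar X_{kn}$. Pinsker's inequality at that context, together with (3.2), gives

$$\rho_{kn}/\rho_{jn}\le2^j(n+1)^{2^j}\exp\{-2N_{jn}(\bar X_{kn}-\bar X_{jn})^2\}.$$

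The factor in front is $\exp O(n^{1/4}\log n)$, and $w_k=w_j$. So, for each $\delta>0$, the theories with $|\bar X_{kn}-\bar X_{jn}|>\delta$ have total posterior weight tending to 0.

Now apply Proposition 4.1 to $S_0$. Almost surely, there is a finite $k_0$ such that every remaining theory $k\ge k_0$ has $|\hat f_{kn}-f|<2\delta$, once $n$ is large. Lemma 5.1 handles the theories below $k_0$. □
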